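# A Short Proof of Adaptivity for Shapley Value Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates that depend only on coalition size reduce the error of linear-memory approximations of the Shapley value. The main theorem behind BestSHAP states that learning the coefficient of such a variate from the same $T$ samples adds only $O(T^{-2})$ to the mean squared error. Its existing proof computes the bias and then evaluates mixed moments over several pages. We prove it with two applications of the Cauchy–Schwarz inequality and a count of repeated indices. The resulting bound is stronger: the factor $15Q_f^2$ becomes $5Q_f$, where $Q_f\ge1$ measures how peaked the variate is, and the exponent of $Q_f$ cannot be lowered further. We also give short proofs of the accompanying query-complexity and selection guarantees.

## 1 Introduction

A cooperative game assigns a worth $U(S)$ to each coalition $S$ of the players $[n]=\{1,\dots,n\}$, where $n\ge2$. The Shapley value (Shapley, 1953) divides the total gain by giving player $i$ the share

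$$
\phi_i:=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|+1}\,[U(S\cup\{i\})-U(S)],\qquad p_s:=\frac1n\binom{n-1}{s-1}^{-1}.\tag{1}
$$

In machine learning, the players are often features (Lundberg & Lee, 2017) or training examples (Jia et al., 2019). The sum is then too long to evaluate, so one builds an estimate $\widehat{\boldsymbol\phi}$ from $T$ random coalitions and judges it by its mean squared error (MSE), $\mathbb E\|\widehat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2$.

Adalina (Li et al., 2026) lowers the MSE by subtracting a fitted constant from $U$. BestSHAP (Anonymous, 2026) subtracts a fitted multiple of a function $f$ of the coalition size, and chooses among several such functions. Its main result (Anonymous, 2026, Theorem 1) compares the fitted estimator $\widehat{\boldsymbol\phi}^f$ with the oracle estimator $\widehat{\boldsymbol\phi}^{f*}$, which knows the best multiple. In the notation of Section 3, it says that for $T\ge2$,

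$$
\mathcal E_f:=\mathbb E\|\widehat{\boldsymbol\phi}^f-\boldsymbol\phi\|_2^2-\mathbb E\|\widehat{\boldsymbol\phi}^{f*}-\boldsymbol\phi\|_2^2\le\frac{15nDQ_f^2\|\mathbf u\|_\infty^2}{T^2}.\tag{2}
$$

In that proof, the rate $T^{-2}$ emerges after larger terms have been computed and cancelled. We therefore ask:

*Can the rate be obtained without computing those terms?*

**Our theoretical contributions.** We show that it can. Once the error is written in terms of three centered sample means, the larger terms never appear. This proves Eq. (2) from first principles, with $5Q_f$ in place of $15Q_f^2$ (Theorem 1). Three complements follow, none of which is needed for that proof. Proposition 1 determines the worst-case order of $\mathcal E_f$, and Theorems 2 and 3 strengthen the other two theorems of the BestSHAP paper.

## 2 Related Works

**Adaptive approximations of the Shapley value.** Li et al. (2026, Theorem 4.1) treat $f\equiv1$. As Anonymous (2026) points out, their argument uses a form of the bias that is special to this case. The only earlier proof of Eq. (2) that we know of is in Anonymous (2026, Appendix A). It splits the estimator into the oracle and a remainder, and we keep this first step. It then finds the bias of the remainder, expands four expectations using five mixed moments $\mathbb E[f(\mathbf s)^iu_{\mathbf S}^j]$, and bounds the leftover bias terms. Our proof needs none of these later steps.

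**Control variates with estimated coefficients.** The effect of estimating the coefficient, and the comparison with an oracle, are classical topics (Nelson, 1990; Glynn & Szechtman, 2002; Portier & Segers, 2019). For probabilistic values, Liu et al. (2026, Lemma 1) control the MSE through the second moment of a general remainder. Applied here, that approach gives $\mathcal E_f=O(T^{-3/2})$, which is weaker than Eq. (2).

**Moments of centered sums.** The count we use is borrowed from the fourth-moment proof of the strong law of large numbers, usually credited to Cantelli (1917). El Amri et al. (2023) use the same enumeration for mixed scalar moments in a study of control variates. Our contribution is to arrange the error so that this count and one uniform bound on the summands suffice.

## 3 Background

**Notation.** We keep the symbols of Anonymous (2026): $s=|S|$, $u_S=U(S)$ and $\|\mathbf u\|_\infty=\max_S|u_S|$. A random coalition is written $\mathbf S$, its size is $\mathbf s$, and $[\![\cdot]\!]$ is an indicator. We assume $\mathbf u\neq\mathbf 0$, since otherwise every estimator below is exact.

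The sampling framework is that of Li et al. (2026). For $1\le s\le n-1$, put

$$
D:=\Bigg(\sum_{k=1}^{n-1}\frac1{\sqrt{k(n-k)}}\Bigg)^2,\qquad q_s:=\frac1{\sqrt{Ds(n-s)}},\qquad(\mathbf z_S)_i:=\frac1{q_s}\left(\frac{[\![i\in S]\!]}{s}-\frac{[\![i\notin S]\!]}{n-s}\right).
$$

The sum defining $D$ is a Riemann sum, and $D\to\pi^2$ as $n\to\infty$. Draw $\mathbf S$ with $P(\mathbf S=S)=q_s/\binom ns$ for $\emptyset\ne S\subsetneq[n]$. With $\mathbf c:=\frac{u_{[n]}-u_\emptyset}{n}\mathbf 1_n$ and $\boldsymbol\varphi:=\boldsymbol\phi-\mathbf c$, every $f\colon[n-1]\to\mathbb R$ satisfies

$$
\mathbb E[u_{\mathbf S}\mathbf z_{\mathbf S}]=\boldsymbol\varphi,\qquad\mathbb E[f(\mathbf s)\mathbf z_{\mathbf S}]=\mathbf 0,\qquad\|\mathbf z_S\|_2^2=nD.\tag{3}
$$

These known identities are quick to check. First, $P(\mathbf S=S)(\mathbf z_S)_i$ equals $p_s$ if $i\in S$ and $-p_{s+1}$ otherwise. This is the coefficient of $u_S$ in Eq. (1), and the two unsampled sets contribute $\mathbf c$. Second, $P(i\in\mathbf S\mid\mathbf s)=\mathbf s/n$, so $\mathbb E[\mathbf z_{\mathbf S}\mid\mathbf s]=\mathbf 0$. Third, $\|\mathbf z_S\|_2^2=q_s^{-2}\big(\frac1s+\frac1{n-s}\big)=nD$.

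Fix a control variate $f\not\equiv0$ and let $S_1,\dots,S_T$ be independent copies of $\mathbf S$. Abbreviate $u_t=u_{S_t}$, $\mathbf z_t=\mathbf z_{S_t}$ and $s_t=|S_t|$. Define

$$
\lambda_f^*:=\frac{\mathbb E[u_{\mathbf S}f(\mathbf s)]}{\mathbb E[f(\mathbf s)^2]},\qquad\widehat\lambda_f:=\frac1T\sum_{t=1}^T\frac{u_tf(s_t)}{\mathbb E[f(\mathbf s)^2]},\qquad Q_f:=\frac{\max_sf(s)^2}{\mathbb E[f(\mathbf s)^2]}\ge1.
$$

The adaptive and oracle estimators are

$$
\widehat{\boldsymbol\phi}^f:=\mathbf c+\frac1T\sum_{t=1}^T[u_t-\widehat\lambda_ff(s_t)]\,\mathbf z_t,\qquad\widehat{\boldsymbol\phi}^{f*}:=\mathbf c+\frac1T\sum_{t=1}^T[u_t-\lambda_f^*f(s_t)]\,\mathbf z_t.\tag{4}
$$

## 4 Main Results

### 4.1 Theoretical Foundation

By Eq. (4), the two estimators differ by the product of $\widehat\lambda_f-\lambda_f^*$ and $\frac1T\sum_tf(s_t)\mathbf z_t$. Both factors are centered sample means, and so is the error of the oracle. Hence $\mathcal E_f$ consists of a third and a fourth moment of centered sample means. When either is expanded, all but an $O(T^{-2})$ fraction of the summands vanish. Appendix A turns this into a proof of the following bound.

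**Theorem 1 (Adaptivity).** *For every $T\ge1$,*

$$
|\mathcal E_f|\le\frac{5nDQ_f\|\mathbf u\|_\infty^2}{T^2}.
$$

Since $Q_f\ge1$, this implies Eq. (2) for all $n$, $U$, $f$ and $T$. Keeping track of the surviving summands gives the worst-case order.

**Proposition 1 (Sharp Order).** *Let $R_f:=nD\|\mathbf u\|_\infty^2T^{-2}\big(\sqrt{Q_f}+Q_f/T\big)$. Then $\mathcal E_f\le5R_f$. Conversely, there are pairs $(U,f)$, one for each sufficiently large $n$, such that $Q_f\to\infty$ and $\mathcal E_f\ge R_f/3$ for every $T\ge1$.*

Taking $T=2$ shows that no bound of the form (2) holds with a power of $Q_f$ below one, whatever the constant.

### 4.2 Guarantees for BestSHAP

The analysis of BestSHAP has two further theorems. The first is a tail bound, which Anonymous (2026, Theorem 2) states with the constant $30$.

**Theorem 2 (Linear Query Complexity).** *Let $\epsilon>0$ and $0<\delta<1$. If $T\ge18nDQ_f^2\|\mathbf u\|_\infty^2\,\epsilon^{-2}\log\frac4\delta$, then $P(\|\widehat{\boldsymbol\phi}^f-\boldsymbol\phi\|_2\ge\epsilon)\le\delta$.*

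Thus $O(\frac n{\epsilon^2}\log\frac1\delta)$ queries suffice when $Q_f$ and $\|\mathbf u\|_\infty$ stay bounded.

The second concerns the choice of $f$. By Eq. (3), the oracle has MSE $\frac1T\big(nD(\mathbb E[u_{\mathbf S}^2]-\beta_f)-\|\boldsymbol\varphi\|_2^2\big)$, where $\beta_f:=(\lambda_f^*)^2\,\mathbb E[f(\mathbf s)^2]$. BestSHAP accordingly picks the candidate with the largest $\widehat\beta_f:=\widehat\lambda_f^2\,\mathbb E[f(\mathbf s)^2]$.

**Theorem 3 (Selection Guarantee).** *Let $\Delta:=\beta_{f_1}-\beta_{f_2}$ and $Q_{\max}:=\max(Q_{f_1},Q_{f_2})$. Then*

$$
P\big((\widehat\beta_{f_1}-\widehat\beta_{f_2})\Delta\le0\big)\le2\exp\left(-\frac{T\Delta^2}{32\|\mathbf u\|_\infty^4Q_{\max}}\right).
$$

The bound of Anonymous (2026, Theorem 3) has prefactor $6$ and $Q_{\max}^2$ in the denominator. The improvement comes from factoring a difference of squares, which reduces the comparison to the signs of two sample means.

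## 5 Conclusion

The adaptivity theorem for BestSHAP follows from centering three sample means and counting repeated indices. The argument never computes the bias, and it gives the optimal power of $Q_f$. It uses the Shapley value only through Eq. (3), so it applies to any sampling scheme and control variate satisfying those identities.

## AI Use Statement

This paper, including its proofs, was written by an AI model.

## A Missing Proofs

Rescaling $f$ changes neither the estimators nor $Q_f$, $\beta_f$, $\widehat\beta_f$. Each statement is also invariant under rescaling $\mathbf u$ (together with $\epsilon$ in Theorem 2). Write $\|\cdot\|:=\|\cdot\|_2/\sqrt{nD}$, and let $\langle\cdot,\cdot\rangle$ be the matching inner product. Dropping the subscript $f$, we may thus assume

$$
\mathbb E[f(\mathbf s)^2]=\|\mathbf u\|_\infty=\|\mathbf z_S\|=1,\qquad\text{so that}\qquad f^2\le Q\quad\text{and}\quad\lambda^*=\mathbb E[u_{\mathbf S}f(\mathbf s)].
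$$

A bar denotes an average over $t=1,\dots,T$.

**Theorem 1 (Adaptivity).** *For every $T\ge1$, $\;|\mathcal E_f|\le5nDQ_f\|\mathbf u\|_\infty^2/T^2$.*

*Proof.* Set

$$
a_t:=u_tf(s_t)-\lambda^*,\qquad\mathbf b_t:=f(s_t)\mathbf z_t,\qquad\mathbf x_t:=[u_t-\lambda^*f(s_t)]\,\mathbf z_t-\boldsymbol\varphi.
$$

All three depend only on $S_t$, and they have mean zero by Eq. (3) and the formula for $\lambda^*$. Clearly $\|\mathbf b_t\|^2\le Q$. Since centering does not increase a second moment,

$$
\mathbb E[a_t^2]\le\mathbb E[u_t^2f(s_t)^2]\le1,\qquad\mathbb E\|\mathbf x_t\|^2\le\mathbb E[(u_t-\lambda^*f(s_t))^2]=\mathbb E[u_t^2]-(\lambda^*)^2\le1.
$$

By Eq. (4), $\widehat{\boldsymbol\phi}^{f*}-\boldsymbol\phi=\bar{\mathbf x}$ and $\widehat{\boldsymbol\phi}^f-\boldsymbol\phi=\bar{\mathbf x}-\bar a\,\bar{\mathbf b}$. Expanding the square gives

$$
\frac{\mathcal E}{nD}=\frac1{T^4}\sum_{i,j,k,l=1}^T\mathbb E\big[a_ia_j\langle\mathbf b_k,\mathbf b_l\rangle\big]-\frac2{T^3}\sum_{i,j,k=1}^T\mathbb E\big[a_i\langle\mathbf x_j,\mathbf b_k\rangle\big].\tag{5}
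$$

By Cauchy–Schwarz, each summand has absolute value at most $Q\,\mathbb E|a_ia_j|\le Q$ in the first sum, and at most $\sqrt Q\,\mathbb E[|a_i|\,\|\mathbf x_j\|]\le\sqrt Q$ in the second.

A summand vanishes if one index differs from all the others, because the factor carrying it has mean zero and is independent of the rest. In the first sum, the indices must therefore form two equal pairs. There are three pairings, so at most $3T^2$ summands remain. In the second sum, only the $T$ summands with $i=j=k$ remain. Hence

$$
\frac{|\mathcal E|}{nD}\le\frac{3Q+2\sqrt Q}{T^2}\le\frac{5Q}{T^2}.\qquad\square
$$

**Proposition 1 (Sharp Order).** *Let $R_f:=nD\|\mathbf u\|_\infty^2T^{-2}\big(\sqrt{Q_f}+Q_f/T\big)$. Then $\mathcal E_f\le5R_f$. Conversely, there are pairs $(U,f)$, one for each sufficiently large $n$, such that $Q_f\to\infty$ and $\mathcal E_f\ge R_f/3$ for every $T\ge1$.*

*Proof.* The first sum in Eq. (5) has $T$ summands with all indices equal, and each pairing contributes $T(T-1)$ others. With $(a,\mathbf b,\mathbf x):=(a_1,\mathbf b_1,\mathbf x_1)$, this gives the identity

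$$
\frac{T^2\mathcal E}{nD}=-2\,\mathbb E[a\langle\mathbf x,\mathbf b\rangle]+\frac{\mathbb E[a^2\|\mathbf b\|^2]}T+\Big(1-\frac1T\Big)\Big(\mathbb E[a^2]\,\mathbb E\|\mathbf b\|^2+2\|\mathbb E[a\mathbf b]\|^2\Big).\tag{6}
$$

Since $\mathbb E\|\mathbf b\|^2=1$, Cauchy–Schwarz places the last term in $[0,3]$. The right side is therefore at most $2\sqrt Q+Q/T+3\le5(\sqrt Q+Q/T)$.

For the converse, let $n\ge3$, so that $q_1=q_{n-1}\le\frac12$. Take $U\equiv1$, $f(1)=(2q_1)^{-1/2}$, and $f(s)=(2-2q_1)^{-1/2}$ for $s\ge2$. Then $\boldsymbol\varphi=\mathbf 0$, $\mathbb E[f(\mathbf s)^2]=1$, and

$$
Q=\frac1{2q_1}=\frac{\sqrt{D(n-1)}}2\to\infty,\qquad\lambda^*=\mathbb E[f(\mathbf s)]=\frac{\sqrt{q_1}+\sqrt{1-q_1}}{\sqrt2}\in\Big[\frac1{\sqrt2},1\Big].
$$

Here $a=f(\mathbf s)-\lambda^*$ and $\langle\mathbf x,\mathbf b\rangle=f(\mathbf s)-\lambda^*f(\mathbf s)^2$. Expanding, and then keeping only the contribution of $\mathbf s=1$, we get

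$$
\begin{aligned}
-2\,\mathbb E[a\langle\mathbf x,\mathbf b\rangle]&=2\lambda^*\,\mathbb E[f(\mathbf s)^3]-2\ge\sqrt{Q/2}-2,\\
\mathbb E[a^2\|\mathbf b\|^2]&=\mathbb E[(f(\mathbf s)-\lambda^*)^2f(\mathbf s)^2]\ge\tfrac12(\sqrt Q-1)^2.
\end{aligned}
$$

Once $Q\ge36$, these are at least $\sqrt Q/3$ and $Q/3$, respectively. Eq. (6) then gives $\mathcal E\ge R/3$. $\square$

The last two proofs use the following standard inequalities.

**Theorem 4 (Hoeffding, 1963, Theorem 2; Pinelis, 1994, Theorem 3.5).** *Let $\mathbf y_1,\dots,\mathbf y_T$ be i.i.d. random vectors in a Euclidean space, with mean $\boldsymbol\mu$ and norm at most $B>0$, and let $r>0$.*

*(i) In dimension one, each of the events $\bar y-\mu\ge Br$ and $\bar y-\mu\le-Br$ has probability at most $e^{-Tr^2/2}$.*

*(ii) In any dimension, if $\boldsymbol\mu=\mathbf 0$, then $P(\|\bar{\mathbf y}\|\ge Br)\le2e^{-Tr^2/2}$.*

**Theorem 2 (Linear Query Complexity).** *Let $\epsilon>0$ and $0<\delta<1$. If $T\ge18nDQ_f^2\|\mathbf u\|_\infty^2\,\epsilon^{-2}\log\frac4\delta$, then $P(\|\widehat{\boldsymbol\phi}^f-\boldsymbol\phi\|_2\ge\epsilon)\le\delta$.*

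*Proof.* The vectors $\mathbf y_t:=u_t\mathbf z_t-\boldsymbol\varphi$ and $\mathbf b_t$ are centered, with norms at most $2$ and $\sqrt Q$. Also $|\widehat\lambda|\le\sqrt Q$. By Theorem 4(ii), with probability at least $1-4e^{-Tr^2/2}$,

$$
\|\widehat{\boldsymbol\phi}^f-\boldsymbol\phi\|=\|\bar{\mathbf y}-\widehat\lambda\,\bar{\mathbf b}\|<2r+Qr\le3Qr.
$$

Choose $r=\epsilon/(3Q\sqrt{nD})$. The hypothesis on $T$ then gives $4e^{-Tr^2/2}\le\delta$. $\square$

**Theorem 3 (Selection Guarantee).** *Let $\Delta:=\beta_{f_1}-\beta_{f_2}$ and $Q_{\max}:=\max(Q_{f_1},Q_{f_2})$. Then*

$$
P\big((\widehat\beta_{f_1}-\widehat\beta_{f_2})\Delta\le0\big)\le2\exp\left(-\frac{T\Delta^2}{32\|\mathbf u\|_\infty^4Q_{\max}}\right).
$$

*Proof.* The claim is trivial if $\Delta=0$. Otherwise, normalize both variates and put $\mu_\pm:=\lambda^*_{f_1}\pm\lambda^*_{f_2}$ and $\widehat\mu_\pm:=\widehat\lambda_{f_1}\pm\widehat\lambda_{f_2}$. Then

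$$
\Delta=\mu_+\mu_-\qquad\text{and}\qquad\widehat\beta_{f_1}-\widehat\beta_{f_2}=\widehat\mu_+\widehat\mu_-.
$$

So the event in question forces $\widehat\mu_+\mu_+\le0$ or $\widehat\mu_-\mu_-\le0$. By Cauchy–Schwarz, $|\lambda^*_{f_i}|\le1$. Hence $|\mu_\pm|\le2$, and therefore $|\mu_\pm|\ge|\Delta|/2$. Each $\widehat\mu_\pm$ averages $T$ i.i.d. variables with mean $\mu_\pm$ and absolute value at most $2\sqrt{Q_{\max}}$. Theorem 4(i) gives

$$
P(\widehat\mu_\pm\mu_\pm\le0)\le\exp\left(-\frac{T\mu_\pm^2}{8Q_{\max}}\right)\le\exp\left(-\frac{T\Delta^2}{32Q_{\max}}\right),
$$

and a union bound over the two signs finishes the proof. $\square$
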